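# On systems of Ky Fan inequalities under joint segmentary closedness

Claude

*Autonomous unpublished manuscript*

**Abstract** We extend the minimax inequality of Fakhar and Zafarani to systems of arbitrarily many inequalities depending on a parameter in a compact Hausdorff space. Each inequality must satisfy their hypotheses, with a fixed compact convex set in the coercivity condition, when the parameter and the other unknowns are frozen. The only link between different frozen values is a joint form of 0-segmentary closedness. No joint semicontinuity is assumed, even in finite dimension. We prove that the system is solvable and that the projection of its solution set onto the parameter space is injective in Čech cohomology. If that space is connected, one continuum of solutions covers it. An application to generalized variational inequalities is given. For a single inequality we construct an index and find a component of solutions that persists under all such deformations over locally connected parameter spaces. For bifunctions that are lower semicontinuous on polytopes, the index characterizes the persistent closed sets of solutions of the problem on the compact set.

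**Keywords** Minimax inequality · System of variational inequalities · Segmentary closedness · Continuation · Essential component

**Mathematics Subject Classification (2020)** 47H04 · 47H11 · 49J35 · 49J40 · 55M20

## 1 Introduction

The minimax inequality of Ky Fan [10] underlies many existence theorems for variational inequalities and games. Brézis, Nirenberg and Stampacchia [4] replaced its semicontinuity hypothesis by semicontinuity on finite dimensional sections together with a closedness condition along segments. Fakhar and Zafarani [9] combined conditions of this type with the coercivity condition of Blum and Oettli [3]. Their theorem gives one solution of one inequality.

Our aim is to show that the same hypotheses suffice for systems, for global continuation and for stability, once the closedness condition along segments is read jointly in all the variables. We begin with the notation.

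Let $K$ be a convex subset of a real Hausdorff topological vector space (t.v.s.), and let $B\subseteq K$ be nonempty, compact and convex. A *polytope* is the convex hull of a nonempty finite set. For $f:K\times K\to\mathbb R$ and $D\subseteq K$, put
$$S(f,D)=\{y\in D: f(x,y)\le 0\ \ \forall x\in D\}.$$
The set $\operatorname{core}_K(B)$ consists of the points $a\in B$ such that $]a,x]$ meets $B$ for every $x\in K\setminus B$.

Let $\Lambda$ be a topological space. We call a family of bifunctions $(f_\lambda)_{\lambda\in\Lambda}$ *admissible on $B$* if the following conditions hold.

**(A1)** Each $f_\lambda$ is properly quasimonotone on $B$: $\min_j f_\lambda(x_j,y)\le0$ whenever $x_1,\dots,x_m\in B$ and $y\in\operatorname{conv}\{x_1,\dots,x_m\}$.

**(A2)** Each $f_\lambda$ is transfer lower semicontinuous (l.s.c.) on every polytope $D\subseteq B$: if $y\in D\setminus S(f_\lambda,D)$, there is $x\in D$ with $f_\lambda(x,z)>0$ for all $z\in D$ near $y$.

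**(A3)** The family is jointly 0-segmentary closed: if $x\in B$, $(\lambda_\alpha,y_\alpha)\to(\lambda,y)$ in $\Lambda\times B$, and $f_{\lambda_\alpha}(u,y_\alpha)\le0$ for all $\alpha$ and all $u\in[x,y]$, then $f_\lambda(x,y)\le0$.

A single bifunction is admissible if these conditions hold with $\Lambda$ a point. Condition (A3) is equivalent to
$$f_\lambda(x,y)>0\ \Longrightarrow\ \text{for all }(\mu,z)\text{ near }(\lambda,y)\text{ there is }u\in[x,y]\text{ with }f_\mu(u,z)>0. \tag{1}$$
In particular, for every closed convex $D\subseteq B$,
$$\{(\lambda,y):y\in S(f_\lambda,D)\}\ \text{ is closed in }\Lambda\times B. \tag{2}$$

Two more conditions connect $B$ with $K$.

**(B1)** For $y\in B$ we have $f(y,y)=0$. If moreover $x,z\in K$, $f(x,y)>0$ and $f(z,y)=0$, then $f(u,y)>0$ for all $u\in\,]x,z[$.

**(B2)** For each $y\in B\setminus\operatorname{core}_K(B)$ there is $x\in\operatorname{core}_K(B)$ with $f(x,y)\ge0$.

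In these terms, Theorem 2.1 of [9] says that $B\cap S(f,K)\ne\emptyset$ for an admissible $f$ satisfying (B1) and (B2).

Existence theorems for systems, such as [1,2], assume semicontinuity in all the unknowns together, at least on finite dimensional sections. He and Yannelis [13] assume instead that the preference maps have local set-valued selections with closed graph. Browder's continuation theorem [5] was extended to set-valued maps by Mas-Colell [16] and to compact connected Hausdorff parameter spaces by Solan and Solan [19]. Its cohomological counterpart is Dold's fixed point transfer [8]. These continuation results require joint continuity or joint upper semicontinuity. Essential components go back to Kinoshita [14] and O'Neill [17]. For Ky Fan inequalities and discontinuous games they were studied, under uniformly small perturbations, by Yu and Xiang [21] and Scalzo [18].

An admissible family need not have jointly upper semicontinuous (u.s.c.) local selections (Example 2.1). The usual homotopy and fixed point arguments are therefore unavailable, and Lemma 1.2 below takes their place. First we record the localization argument of [3,9].

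**Lemma 1.1** *If $f$ satisfies (B1) and (B2), then $S(f,B)=B\cap S(f,K)$.*

*Proof* Let $y\in S(f,B)$. There is $a\in\operatorname{core}_K(B)$ with $f(a,y)=0$: take $a=y$ if $y$ is in the core, and use (B2) otherwise. If $f(x,y)>0$ for some $x\in K$, then $x\notin B$, so there is $u\in\,]a,x[\,\cap B$. By (B1), $f(u,y)>0$, a contradiction. The other inclusion is clear. ∎

Let $C\subset\mathbb R^n$, $n\ge1$, be a polytope with nonempty interior, and let $(f_\lambda)$ be admissible on $C$. Put $S_\lambda=S(f_\lambda,C)$ and
$$P_\lambda(z)=\{x\in C:f_\lambda(x,z)>0\}\quad(z\in C),\qquad P_\lambda(z)=C\quad(z\in\mathbb R^n\setminus C).$$
By (A1), $z\notin\operatorname{conv}P_\lambda(z)$. By (A2) and a partition of unity, $\operatorname{conv}P_\lambda$ has a continuous selection $g_\lambda$ on $\mathbb R^n\setminus S_\lambda$.

For an $(n-1)$-cycle $c$ in $\mathbb R^n\setminus S_\lambda$, let $w_\lambda(c)$ be the winding number of $(\mathrm{id}-g_\lambda)(c)$ about $0$. It does not depend on $g_\lambda$, because $\operatorname{conv}P_\lambda$ has convex values. For $n=1$, the winding number of a 0-chain is the sum of its coefficients on the positive half-line.

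Below, $L$ denotes a finite geometric simplicial complex in $\mathbb R^n$ of dimension at most $n-1$, and $c$ denotes an $(n-1)$-cycle of $L$. We write $\check H$ for Čech cohomology, with integer coefficients unless others are shown.

**Lemma 1.2** *In this situation the following statements hold.*

(a) *If $|L|\cap S_{\lambda_0}=\emptyset$, then $|L|\cap S_\lambda=\emptyset$ and $w_\lambda(c)=w_{\lambda_0}(c)$ for all $\lambda$ near $\lambda_0$.*

(b) *Let $\Lambda$ be compact Hausdorff, and let $Z\subset\Lambda\times\mathbb R^n$ be a compact set containing no pair $(\lambda,z)$ with $z\in S_\lambda$. Then there is $\eta\in\check H^{n-1}(Z)$ such that $\langle\eta,\{\lambda\}\times c\rangle=w_\lambda(c)$ whenever $\{\lambda\}\times|L|\subseteq Z$.*

The proof is in the Appendix. We use the standard properties of Čech cohomology of compact pairs [20] and of the fixed point index [12].

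## 2 Main results

We first obtain the minimax inequality for systems and apply it to generalized variational inequalities. Then we study stability for a single inequality.

**Theorem 2.1** *Let $I$ be a nonempty set and $\Lambda$ a nonempty compact Hausdorff space. For $i\in I$, let $K_i$ be a convex subset of a Hausdorff t.v.s., and let $B_i\subseteq K_i$ be nonempty, compact and convex. Put $B=\prod_iB_i$ and $B_{-i}=\prod_{j\ne i}B_j$. Suppose that for each $i$ we are given bifunctions*
$$f^i_{\lambda,y_{-i}}:K_i\times K_i\to\mathbb R,\qquad(\lambda,y_{-i})\in\Lambda\times B_{-i},$$
*such that:*

(i) *they form an admissible family on $B_i$;*

(ii) *each of them satisfies (B1) and (B2) for $K_i$ and $B_i$.*

*Let $\Sigma$ be the set of all $(\lambda,y)\in\Lambda\times B$ such that*
$$f^i_{\lambda,y_{-i}}(x,y_i)\le0\qquad\forall i\in I,\ \forall x\in K_i,$$
*and let $\pi:\Sigma\to\Lambda$ be the projection. Then $\Sigma$ is compact, and:*

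(a) *$\pi$ is onto, so the system is solvable for every $\lambda$;*

(b) *$\pi^*:\check H^q(\Lambda;G)\to\check H^q(\Sigma;G)$ is injective for every $q$ and every abelian group $G$;*

(c) *if $\Lambda$ is connected, $\pi$ maps some connected component of $\Sigma$ onto $\Lambda$.*

*Proof* By Lemma 1.1, we may replace $x\in K_i$ by $x\in B_i$ in the definition of $\Sigma$. Hence $\Sigma$ is compact by (2). Let $N$ be any open subset of $\Lambda\times B$ containing $\Sigma$.

*First step: reduction to finite dimension.* Apply (1) at every point of the compact complement of $N$ and take a finite subcover. We obtain a finite set $J\subseteq I$ and polytopes $C_i\subseteq B_i$, $i\in J$, of dimensions $n_i\ge1$, with the following property:
$$(\lambda,y)\notin N\ \Longrightarrow\ f^i_{\lambda,y_{-i}}(u,y_i)>0\ \text{ for some }i\in J,\ u\in C_i. \tag{3}$$
Identify the affine hull of $C_i$ with $\mathbb R^{n_i}$. Choose a cube $Q_i$ containing $C_i$ in its interior and a retraction $r_i:Q_i\to C_i$. Fix $b\in B$ and put
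$$n=\sum_{i\in J}n_i,\qquad Q=\prod_{i\in J}Q_i,\qquad T=\Lambda\times Q,\qquad T_0=\Lambda\times\partial Q.$$
Define $\rho:T\to\Lambda\times B$ by $\rho(\lambda,z)=(\lambda,y)$, where $y_i=r_i(z_i)$ for $i\in J$ and $y_i=b_i$ otherwise.

Let $\tau\in\check H^n(T,T_0)$ be the pullback of a generator of $\check H^n(Q,\partial Q)$. Multiplication by $\tau$ is an isomorphism $\check H^q(\Lambda;G)\to\check H^{q+n}(T,T_0;G)$.

*Second step: localization of $\tau$.* We claim that there are a compact set $Z$ with $T_0\subseteq Z\subseteq T$ and a class $\xi\in\check H^n(T,Z)$ such that
$$\rho(T\setminus Z)\subseteq N,\qquad \xi\text{ restricts to }\tau. \tag{4}$$
If $J=\emptyset$, then $N=\Lambda\times B$ and we take $Z=\emptyset$, $\xi=\tau$.

Otherwise, for $i\in J$ write $T=M_i\times Q_i$. Through $\rho$, the $i$th family becomes an admissible family $(f^i_\mu)_{\mu\in M_i}$ on $C_i$. The sets
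$$\Sigma_i=\{(\mu,z_i):z_i\in S(f^i_\mu,C_i)\}$$
are compact, and $\bigcap_i\Sigma_i\subseteq\rho^{-1}(N)$ by (3). So there are open sets $O_i$ with
$$\Sigma_i\subseteq O_i\subseteq M_i\times\operatorname{int}Q_i,\qquad\bigcap_iO_i\subseteq\rho^{-1}(N).$$
Put $Z_i=T\setminus O_i$, and let $\eta_i\in\check H^{n_i-1}(Z_i)$ be given by Lemma 1.2(b).

Consider the restriction of the coboundary $\delta\eta_i\in\check H^{n_i}(T,Z_i)$ to
$$\check H^{n_i}(T,M_i\times\partial Q_i)\cong\check H^0(M_i).$$
With the appropriate orientation, it is the function $\mu\mapsto w_\mu(\partial Q_i)$. This function is identically $1$, since the selections take their values in $C_i\subset\operatorname{int}Q_i$. Thus $\delta\eta_i$ restricts to the pullback of a generator of $\check H^{n_i}(Q_i,\partial Q_i)$. The cup product of the classes $\delta\eta_i$ lies in $\check H^n(T,Z)$, where $Z=\bigcup_iZ_i$, and restricts to $\pm\tau$. This proves (4).

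*Third step: the conclusions.* Suppose that $a\in\check H^q(\Lambda;G)$ and $\pi^*a=0$. By continuity of Čech cohomology, the pullback of $a$ vanishes on $\overline N$ for some open $N\supseteq\Sigma$. Use this $N$ above, and put $Y=\rho^{-1}(\overline N)$. The pullback of $a$ to $T$ lifts to $\check H^q(T,Y;G)$. The product of this lift with $\xi$ lies in $\check H^{q+n}(T,Y\cup Z;G)$, which is zero because $Y\cup Z=T$. Hence $a\cdot\tau=0$, so $a=0$. This proves (b). Applying (b) with $q=0$ to each one-point subspace of $\Lambda$ gives (a).

Suppose that $\Lambda$ is connected and that (c) fails. Every component of $\Sigma$ is the intersection of its clopen neighborhoods, so one of these neighborhoods misses a fiber of $\pi$. By compactness, $\Sigma$ is covered by pairwise disjoint open sets $N_1,\dots,N_m$ such that each $N_j$ misses some $\{\lambda_j\}\times B$.

Take $N=\bigcup_jN_j$ in (4). Then $T\setminus Z$ is the disjoint union of the open sets $W_j=\rho^{-1}(N_j)\setminus Z$. Thus $\xi$ is a sum of classes coming from the groups $\check H^n(T,T\setminus W_j)$. The image of the $j$th class in $\check H^n(T,T_0)=\mathbb Z\tau$ vanishes over $\lambda_j$, and is therefore zero. Hence $\tau=0$, a contradiction. ∎

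*Remark 2.1* When $I$ and $\Lambda$ are singletons, (a) is Theorem 2.1 of [9]. The theorem of Solan and Solan [19] is the case of (c) in which $I$ is a singleton, $K=B\subset\mathbb R^n$, and $f_\lambda(x,y)=\langle F(\lambda,y)-y,x-y\rangle$ for a continuous map $F:\Lambda\times B\to B$.

The next result extends Theorem 2.2 of [9].

**Theorem 2.2** *Let $I,\Lambda,K_i,B_i,B$ be as in Theorem 2.1, with $K_i$ contained in the Hausdorff t.v.s. $X_i$. Let $T_i:\Lambda\times\prod_jK_j\rightrightarrows X_i^*$ have nonempty weak\*-compact values, and put*
$$f^i_{\lambda,y_{-i}}(x,y_i)=\inf_{y^*\in T_i(\lambda,y)}\langle y^*,y_i-x\rangle .$$
*Suppose that for each $i$:*

(a) *for fixed $(\lambda,y_{-i})\in\Lambda\times B_{-i}$, the map $y_i\mapsto T_i(\lambda,y)$ is weak\*-u.s.c. on every polytope in $B_i$;*

(b) *the family $(f^i_{\lambda,y_{-i}})$ satisfies (A3) on $B_i$;*

(c) *each member of this family satisfies (B2).*

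*Then all the conclusions of Theorem 2.1 hold. If the maps $T_i$ have convex values, then for every $(\lambda,y)\in\Sigma$ there are $y_i^*\in T_i(\lambda,y)$ such that*
$$\langle y_i^*,y_i-x\rangle\le0\qquad\forall i\in I,\ \forall x\in K_i.$$

*Proof* Each bifunction is concave in $x$ and vanishes on the diagonal. This gives (A1) and (B1). By (a) and a lemma of Ding and Tarafdar [7] (Lemma 1.2 in [9]), each bifunction is l.s.c. in $y_i$ on polytopes. This gives (A2), so Theorem 2.1 applies.

If $T_i(\lambda,y)$ is convex, Kneser's minimax theorem [15] yields
$$\min_{y^*\in T_i(\lambda,y)}\ \sup_{x\in K_i}\langle y^*,y_i-x\rangle=\sup_{x\in K_i}f^i_{\lambda,y_{-i}}(x,y_i)\le0.\qquad∎$$

The following example shows that admissibility does not imply the joint hypotheses used in the earlier results.

*Example 2.1* Let $\Lambda=[0,1]$ and $K=B=[-1,1]^2$. For $\lambda>0$, put
$$O_\lambda=\{z:\lambda z_2<z_1<0,\ |z|<\lambda\},\qquad z^\lambda=(-\lambda^2/4,-\lambda/2)\in O_\lambda.$$
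By Urysohn's lemma there is a continuous $\beta:\,]0,1]\times B\to[0,1]$ with $\beta(\lambda,z^\lambda)=1$ and $\beta(\lambda,z)=0$ for $z\notin O_\lambda$. Put $\beta(0,\cdot)=0$ and
$$F_\lambda(z)=(1-\beta(\lambda,z))\,(1,0)+\beta(\lambda,z)\,(-1,\lambda),\qquad f_\lambda(x,z)=\langle F_\lambda(z),x-z\rangle.$$
Every $F_\lambda$ is continuous, and $F$ is jointly continuous except at $(\lambda,z)=(0,0)$. Also, $f_\lambda(0,z)>0$ for $z\in O_\lambda$. Hence, along a net as in (A3) with limit $(0,0)$, we have $F_{\lambda_\alpha}(y_\alpha)=(1,0)$. It follows that the family is admissible. Conditions (B1) and (B2) are immediate.

The point $0$ is not a solution for $\lambda=0$. Nevertheless, no u.s.c. map $\Phi$ with nonempty compact values, defined near $(0,0)$, satisfies $\Phi(\lambda,z)\subseteq\{x\in B:f_\lambda(x,z)>0\}$. Indeed, points of $\Phi(\lambda,z^\lambda)$ would cluster, as $\lambda\to0$, at some $x\in\Phi(0,0)$ with $x_1\le0$, whereas $f_0(x,0)=x_1$. Thus joint transfer lower semicontinuity and the continuous inclusion property of [13] both fail. The same holds when $\lambda$ is regarded as a second unknown of a system.

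*Example 2.2* One cannot replace (A3) by segmentary closedness of each member together with a closed solution graph. Let $\Lambda=K=B=[0,1]$ and $f_\lambda(x,y)=F_\lambda(y)(y-x)$, where
$$F_\lambda=1\ \ (\lambda<1/2),\qquad F_{1/2}(y)=y(1-y),\qquad F_\lambda=-1\ \ (\lambda>1/2).$$
Each $f_\lambda$ is admissible, and the solution set
$$\big([0,1/2]\times\{0\}\big)\cup\big([1/2,1]\times\{1\}\big)$$
is closed. No component of it covers $\Lambda$. Now regard $\lambda$ as a second unknown, subject to $(\lambda+y-1)(\lambda-x)\le0$ for all $x\in[0,1]$. This forces $\lambda=1-y$, and the resulting system has no solution.

We now turn to stability. Let $f$ be admissible on $B$, and put $S=S(f,B)$. To avoid trivialities, we assume that $B$ is not a point and use only polytopes of positive dimension. Boundaries of subsets of $B$ are taken in $B$.

Let $U\subseteq B$ be open, and let $C\subseteq B$ be a polytope with $\partial U\cap S(f,C)=\emptyset$. By (A2) and Tietze's theorem there is a continuous $g:C\to C$ with
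$$g(z)\in\operatorname{conv}\{x\in C:f(x,z)>0\}\qquad(z\in C\cap\partial U).$$
Denote by $i_C(f,U)$ the fixed point index of $g$ on $U\cap C$. By homotopy and excision, it depends on $U$ only through $U\cap S(f,C)$ and does not depend on $g$. It is additive, it equals $1$ for $U=B$, and it vanishes if $U\cap S(f,C)=\emptyset$.

Given a clopen subset $A$ of $S$, choose an open $U$ with $U\cap S=\overline U\cap S=A$. By (1), a compact set disjoint from $S$ is disjoint from $S(f,C)$ for all sufficiently large $C$. Hence $i_C(f,U)$ is defined for large $C$, and two choices of $U$ give the same values for large $C$.

In the spirit of Browder and Petryshyn [6], we define $\operatorname{ind}(f,A)$ as the class of the net $(i_C(f,U))_C$ in the group of integer nets modulo eventually zero nets. Integers are identified with constant nets. This index is finitely additive, $\operatorname{ind}(f,\emptyset)=0$, and $\operatorname{ind}(f,S)=1$.

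We call $f$ *finitely l.s.c.* if $f(x,\cdot)$ is l.s.c. on every polytope in $B$ for each $x\in B$. In this case the index is an integer. More precisely,
$$\text{if every }z\in\partial U\text{ has some }u\in C\text{ with }f(u,z)>0,\ \text{ then }\operatorname{ind}(f,A)=i_C(f,U). \tag{5}$$
Indeed, for a polytope $C'\supseteq C$, a partition of unity gives $g:C'\to C$ with $g(z)\in\operatorname{conv}\{x\in C:f(x,z)>0\}$ on $C'\cap\partial U$. This map computes both $i_{C'}(f,U)$ and $i_C(f,U)$. The two numbers agree by the contraction property of the fixed point index.

A closed set $Z\subseteq S$ is called *essential* if each of its neighborhoods contains a clopen subset of $S$ with nonzero index.

**Theorem 2.3** *Let $f$ be admissible on $B$, and let $Z$ be a closed subset of $S=S(f,B)$.*

(a) *Some connected component of $S$ is essential.*

(b) *Let $Z$ be essential, and let $(f_\lambda)_{\lambda\in\Lambda}$ be admissible on $B$ with $f_{\lambda_0}=f$. Assume that $\Lambda$ is locally connected at $\lambda_0$, or that all the $f_\lambda$ are finitely l.s.c. Then every neighborhood of $Z$ meets $S(f_\lambda,B)$ for all $\lambda$ near $\lambda_0$.*

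(c) *Let $f$ be finitely l.s.c., and suppose that $Z$ is not essential. Then there are a neighborhood $U$ of $Z$ and an admissible family of finitely l.s.c. bifunctions on $B$, with $f_{\lambda_0}=f$, such that $U\cap S(f_\lambda,B)=\emptyset$ for values of $\lambda$ in every neighborhood of $\lambda_0$.*

*Proof* (a) We argue as in [19, Lemma 2.3]. If no component is essential, each component has a clopen neighborhood in $S$ all of whose clopen subsets have index zero. Then $S$ has a finite partition into clopen sets of index zero. This contradicts $\operatorname{ind}(f,S)=1$.

(b) Inside the given neighborhood choose an open $U$ with $\partial U\cap S=\emptyset$ and $\operatorname{ind}(f,U\cap S)\ne0$. By (1) and compactness, there are a neighborhood $W$ of $\lambda_0$ and a polytope $C_0$ such that every $(\lambda,z)\in W\times\partial U$ has some $u\in C_0$ with $f_\lambda(u,z)>0$.

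Fix $C\supseteq C_0$ and $\lambda_1\in W$. In the affine hull of $C$, choose a finite union $M$ of cubes of a grid such that $M\cap C\subseteq U$ and $U\cap S(f_{\lambda_1},C)\subseteq\operatorname{int}M$. By (2), the last inclusion persists for $\lambda$ near $\lambda_1$, and then $i_C(f_\lambda,U)=w_\lambda(\partial M)$. By Lemma 1.2(a), $\lambda\mapsto i_C(f_\lambda,U)$ is locally constant on $W$.

In the first case, we may take $W$ connected, and then all these functions are constant on $W$. In the second case, (5) shows that only $C=C_0$ is needed. In both cases $\operatorname{ind}(f_\lambda,U\cap S(f_\lambda,B))\ne0$ for $\lambda$ near $\lambda_0$, which proves (b).

(c) We adapt O'Neill's use of Hopf's theorem [17]; see also [11]. We need that theorem in the following form. Let $\Omega\subset\mathbb R^n$ be bounded, open and connected, let $p\in\Omega$, and let $v:\overline\Omega\to\mathbb R^n$ be continuous with no zero on $\partial\Omega$. Then $v$ can be changed on a compact subset of $\Omega$ so that it has no zero other than $p$. If its degree is zero, all zeros can be removed in this way.

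Choose an open $U_0\supseteq Z$ containing no clopen subset of $S$ with nonzero index. Choose an open $U\supseteq Z$ with $\overline U\subseteq U_0$. Every point of $B$ has a base of star-shaped neighborhoods, so components of open subsets of $B$ are open and polygonally connected.

Let $\mathcal A$ be the set of pairs $\alpha=(V,C)$ such that:

- $V$ is an open neighborhood of $S$, all of whose components meet $S$;
- $C$ is a polytope, and every $z\in B\setminus V$ has some $u\in C$ with $f(u,z)>0$.

By (1), this set is directed by decreasing $V$ and increasing $C$.

Fix $\alpha=(V,C)$, and let $V_1,\dots,V_m$ be the components of $V$. We have $S(f,C)\subseteq V$. If $V_j\subseteq U_0$, then $i_C(f,V_j)=0$ by (5). Otherwise, choose $p_j\in V_j\setminus\overline U$.

The compact set $S(f,C)\cap V_j$ meets only finitely many components of $V_j\cap C$. By adding finitely many polygonal paths, we find a polytope $C'\supseteq C$ such that this set, together with $p_j$ when it is defined, lies in one component $W_j$ of $V_j\cap C'$. Put $W=\bigcup_jW_j$, and work in the affine hull of $C'$. The sets $\Omega_j=W_j\cap\operatorname{int}C'$ are connected. Moving $p_j$ slightly, we may assume that $p_j\in\Omega_j\setminus\overline U$.

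For $z\in C'$, let $P(z)=\{x\in C:f(x,z)>0\}$ if $z\in C$, and $P(z)=C$ otherwise. The sets $\{z:x\in P(z)\}$ are open in $C'$. Choose an open subset $N$ of $C'$ with $S(f,C)\subseteq N\subseteq\overline N\subseteq W$. There are a finite set $F\subseteq C$ and open subsets $O_x$ of $C'$, $x\in F$, which cover $C'\setminus N$ and satisfy $x\in P(z)$ for $z\in\overline{O_x}$. Put
$$Y(z)=\operatorname{conv}\{x\in F:z\in\overline{O_x}\}.$$
By (A1) and compactness, there is $\delta>0$ with $\operatorname{dist}(z,Y(z))\ge\delta$ on $C'\setminus N$.

Take a continuous $g:C'\to C$ with $g(z)\in Y(z)$ outside $N$. By the contraction property, its index on $W_j$ is $i_C(f,V_j)$. Push $g$ slightly towards an interior point of $C'$. The indices do not change, $g$ now maps into $\operatorname{int}C'$, and $\operatorname{dist}(g(z),Y(z))<\delta/2$ outside $N$.

By Hopf's theorem, we can change $\mathrm{id}-g$ on a compact subset of $\bigcup_j\Omega_j$ to a map $v$ whose only possible zeros are the $p_j$. Let $r$ be the nearest point projection onto $C'$, and put $g'=r\circ(\mathrm{id}-v)$. The only possible fixed points of $g'$ are the $p_j$. Moreover, $g'=g$ outside a compact set $N_1$ with $N\subseteq N_1\subseteq W$.

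Choose an open subset $N_2$ of $C'$ with $N_1\subseteq N_2\subseteq\overline{N_2}\subseteq W$. Put $P_\alpha(z)=C'$ for $z\in B\setminus C'$. For $z\in C'$, let $P_\alpha(z)$ be the union of those of the following sets that apply:
$$\begin{array}{ll}
P(z)&\text{if }z\notin\overline{N_2},\\
\{x\in F:z\in O_x\}&\text{if }z\notin N_1,\\
\{x\in C':|x-g'(z)|<\min(\delta/2,|z-g'(z)|)\}&\text{if }z\in N_2.
\end{array}$$
The sets $\{z:x\in P_\alpha(z)\}$ are open in $B$, and $P_\alpha(z)$ can be empty only at the points $p_j$. Also, $z\notin\operatorname{conv}P_\alpha(z)$. This is clear for $z\notin N_2$ and for $z\in N_1$. For $z\in N_2\setminus N_1$, it holds because $P_\alpha(z)$ lies in the open $\delta$-neighborhood of $Y(z)$.

Let $f_\alpha(x,z)=1$ if $x\in P_\alpha(z)$, and $f_\alpha(x,z)=0$ otherwise. Then $f_\alpha$ is l.s.c. in $z$, satisfies (A1), and has no solution in $U$.

Finally, let $\Lambda=\mathcal A\cup\{\lambda_0\}$, where the points of $\mathcal A$ are isolated and the tails of $\mathcal A$ define the neighborhoods of $\lambda_0$. Put $f_{\lambda_0}=f$. It remains to check (1) at $\lambda_0$.

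If $f(x,y)>0$, then $y$ has a closed neighborhood $N_y$, disjoint from $S$, such that each $z\in N_y$ has some $u\in[x,y]$ with $f(u,z)>0$. For large $\alpha=(V,C)$ we have $V\cap N_y=\emptyset$ and $[x,y]\subseteq C$. The definition of $P_\alpha$ then gives $u\in P_\alpha(z)$. Thus the family is admissible. ∎

Combining Theorem 2.3 with Lemma 1.1 strengthens the conclusion of Theorem 2.1 of [9], with no additional hypothesis on $f$.

**Corollary 2.1** *Let $f$ be admissible on $B$ and satisfy (B1) and (B2). Then $B\cap S(f,K)$ has a connected component $Z$ with the following property. Let $(f_\lambda)$ be any admissible family on $B$ over a locally connected space, whose members satisfy (B1) and (B2), with $f_{\lambda_0}=f$. Then every neighborhood of $Z$ meets $S(f_\lambda,K)$ for all $\lambda$ near $\lambda_0$.*

*Remark 2.2* Parts (b) and (c) of Theorem 2.3 characterize persistence within the class of finitely l.s.c. admissible bifunctions on $B$. We do not claim that the perturbations in (c) satisfy (B1) or (B2). Nor do we claim that the index is an integer under (A2) alone.

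## Appendix

We prove Lemma 1.2. The selections $g_\lambda$ need not depend continuously on $\lambda$. We therefore construct one cocycle which computes all the winding numbers from conditions that are open in $\lambda$. Of (A3), only its consequence (2) for polytopes is used.

Chain complexes are augmented by $\mathbb Z$ in degree $-1$, and chain maps preserve the augmentation. We use the acyclic carrier theorem in the following form. Suppose that each basis element of a free complex is assigned an acyclic subcomplex of the target, which contains the subcomplexes assigned to the basis elements in its boundary. Then there is a chain map carried by this assignment, and any two such maps are chain homotopic.

*First step: local complexes.* A *pair* is $p=(\sigma,\Pi)$, where $\sigma\subseteq\Pi$ are polytopes in $\mathbb R^n$. Pairs are ordered by inclusion of both entries. Put
$$E(p)=\{z-u:z\in\sigma,\ u\in\Pi\}\setminus\{0\}.$$
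We say that:

- $p$ is *$k$-small* if $E(p)\neq\emptyset$ and $\tilde H_j(E(p))=0$ for all $j\ge k$;
- $p$ is *$\lambda$-good* if $\Pi\cap C\ne\emptyset$ and $\sigma\cap S(f_\lambda,\Pi\cap C)=\emptyset$.

By (2) and compactness of $\sigma$, a given pair is $\lambda$-good for an open set of $\lambda$.

Let $V\subseteq\mathbb R^n$ and $D\subseteq C$ be nonempty and convex. We say that $D$ *serves* $V$ for $\lambda$ if the interiors in $V$ of the sets $\{z\in V:x\in P_\lambda(z)\}$, $x\in D$, cover $V$. By (A2) and the definition of $P_\lambda$ outside $C$, this holds in two cases:
$$V\cap S_\lambda=\emptyset,\ D=C;\qquad\qquad V=\sigma,\ D=\Pi\cap C\ \text{ with }(\sigma,\Pi)\ \lambda\text{-good}. \tag{6}$$

Put
$$\Gamma_\lambda(V,D)=\{(z,u):z\in V,\ u\in D\cap\operatorname{conv}P_\lambda(z)\}.$$
If $D$ serves $V$, this space is contractible, since it deforms linearly onto the graph of a continuous selection over $V$.

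Let $A_\lambda(V,D)$ be the free complex on the symbols
$$a=(z_0,\dots,z_k)\otimes(x_0,\dots,x_l),\qquad z_i\in V,\quad x_j\in D,$$
such that $x_j\in P_\lambda(z)$ for all $j$ and all $z\in\operatorname{conv}\{z_0,\dots,z_k\}$. The degree of $a$ is $k+l$, and the boundary is that of the tensor product of ordered simplicial chain complexes.

If $D$ serves $V$, then $A_\lambda(V,D)$ is acyclic. To see this, apply the augmentation to the second factor. We obtain a map onto the complex of affine simplices contained in one of the sets $\{z\in V:x\in P_\lambda(z)\}$, $x\in D$. Over each such simplex, the allowed points $x$ span a full simplex. Filtering by $k$ therefore shows that the map is an isomorphism in homology. By barycentric subdivision, the target has the homology of the complex of all affine simplices in the convex set $V$, which is acyclic.

To the symbol $a$ associate the pair
$$p(a)=(\sigma,\Pi)=\big(\operatorname{conv}\{z_i\},\ \operatorname{conv}(\{z_i\}\cup\{x_j\})\big).$$
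This pair is $\lambda$-good, since $x_0\in P_\lambda(z)$ for all $z\in\sigma$.

It is also $(k+l)$-small. Indeed, $z_0\ne x_0$, and $E(p(a))$ is a convex set of dimension $d=\dim\Pi\ge1$ with one point removed. So it is contractible or homotopy equivalent to $S^{d-1}$. This settles the case $d\le k+l$. If $d=k+l+1$, then $\Pi$ is a simplex and $\sigma$ is a proper face of it. In that case $0$ is a relative boundary point of $\sigma-\Pi$, and $E(p(a))$ is contractible.

*Second step: a complex independent of $\lambda$.* Define a complex $\mathcal U$ inductively, starting with $\mathcal U_{-1}=\mathbb Z$. For $k\ge0$, the group $\mathcal U_k$ is free on the symbols $e=[b,p]$, where $p$ is a $k$-small pair and $b\in\mathcal U_{k-1}$ is a cycle all of whose basis elements have pairs $\le p$. For $k=0$, $b$ is any integer. Put $\partial e=b$ and $p(e)=p=(\sigma_e,\Pi_e)$.

Call $e$ *$\lambda$-good* if $p(e)$ is $\lambda$-good and all basis elements occurring in $b$ are $\lambda$-good. Only finitely many pairs are involved, so this is an open condition on $\lambda$. Let $\mathcal U_\lambda(V)$ be the subcomplex spanned by the $\lambda$-good elements $e$ with $\sigma_e\subseteq V$, and put $\mathcal U_\lambda=\mathcal U_\lambda(\mathbb R^n)$. We claim that
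$$\mathcal U_\lambda(V)\text{ is acyclic if }V\text{ is nonempty, convex and disjoint from }S_\lambda. \tag{7}$$

By (6) and the carrier theorem, there is a chain map $\alpha:\mathcal U_\lambda\to A_\lambda(\mathbb R^n,C)$ with $\alpha(e)\in A_\lambda(\sigma_e,\Pi_e\cap C)$. Define a chain map $\beta$ in the opposite direction, and a homotopy $h$, inductively by
$$\beta(a)=[\beta\partial a,\ p(a)],\qquad h(e)=[e-\beta\alpha e-h\partial e,\ p(e)],$$
with $\beta=\mathrm{id}$ and $h=0$ in degree $-1$.

These symbols are legitimate and $\lambda$-good. Their first entries are cycles made of $\lambda$-good elements whose pairs do not exceed the second entries. Their second entries are $\lambda$-good and small in the required degree, because a $k$-small pair is also $(k+1)$-small.

By construction, $\partial h+h\partial=\mathrm{id}-\beta\alpha$. Moreover, $\alpha$ and $\beta$ restrict to maps between $\mathcal U_\lambda(V)$ and $A_\lambda(V,C)$, and $h$ preserves $\mathcal U_\lambda(V)$. Since $A_\lambda(V,C)$ is acyclic, (7) follows.

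*Third step: a common cocycle.* For each $\lambda$, the carrier theorem gives a chain map $\varphi_\lambda$ from $\mathcal U_\lambda$ to the singular chains of $\Gamma_\lambda(\mathbb R^n,C)$, with $\varphi_\lambda(e)$ supported in $\Gamma_\lambda(\sigma_e,\Pi_e\cap C)$. Compose it with $(z,u)\mapsto z-u$. We obtain a chain map $\psi_\lambda$ with $\psi_\lambda(e)$ supported in $E(p(e))$.

We construct a chain map $\theta$ on the subcomplex $\sum_\lambda\mathcal U_\lambda$, and homotopies $h_\lambda$ on the complexes $\mathcal U_\lambda$, all carried by $e\mapsto E(p(e))$, such that
$$\theta-\psi_\lambda=\partial h_\lambda+h_\lambda\partial\quad\text{on }\mathcal U_\lambda. \tag{8}$$
In degree $-1$ put $\theta=\mathrm{id}$ and $h_\lambda=0$. Suppose that the construction is complete below degree $k$, and let $e$ have degree $k$. Choose one $\lambda$ for which $e$ is good, and put
$$\theta(e)=\psi_\lambda(e)+h_\lambda(\partial e).$$
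Then $\partial\theta(e)=\theta(\partial e)$ by (8) in degree $k-1$.

For every $\mu$ for which $e$ is good, the chain $\theta(e)-\psi_\mu(e)-h_\mu(\partial e)$ is a reduced $k$-cycle in $E(p(e))$. Since $p(e)$ is $k$-small, this cycle bounds a chain in $E(p(e))$. We take that chain as $h_\mu(e)$. This completes the induction.

Let $\omega$ be a singular $(n-1)$-cocycle on $\mathbb R^n\setminus\{0\}$ that computes winding numbers, and put $\kappa=\omega\circ\theta$. The cocycle $\kappa$ does not depend on $\lambda$, and it has the following property.

**(∗)** *Assign to the simplices $s$ of $L$ convex sets $V(s)$, increasing with $s$, such that $s\subseteq V(s)\subseteq\mathbb R^n\setminus S_\lambda$. If $\gamma$ is a chain map from the chains of $L$ to $\mathcal U_\lambda$ with $\gamma(s)\in\mathcal U_\lambda(V(s))$, then $\kappa(\gamma c)=w_\lambda(c)$.*

Indeed, $\varphi_\lambda\gamma$ and the chain map induced by $z\mapsto(z,g_\lambda(z))$ are both carried by the contractible spaces $\Gamma_\lambda(V(s),C)$. They are therefore homotopic, so $\omega(\psi_\lambda\gamma c)=w_\lambda(c)$. Now apply (8).

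*Fourth step: proof of (a).* By (7), there is a chain map $\gamma$ with $\gamma(s)\in\mathcal U_{\lambda_0}(s)$ for every simplex $s$ of $L$. It involves finitely many basis elements. Hence $\gamma(s)\in\mathcal U_\lambda(s)$ for all $s$ and all $\lambda$ near $\lambda_0$. By (2), we also have $|L|\cap S_\lambda=\emptyset$ for $\lambda$ near $\lambda_0$. Applying (∗) with $V(s)=s$ gives
$$w_\lambda(c)=\kappa(\gamma c)=w_{\lambda_0}(c).$$

*Fifth step: proof of (b).* By (2) and compactness, there is $\varepsilon>0$ such that the open ball $\mathbb B(z,\varepsilon)$ misses $S_\lambda$ for all $(\lambda,z)\in Z$. For $t=(\lambda,z)\in Z$, put $\mathcal U^t=\mathcal U_\lambda(\mathbb B(z,\varepsilon))$. These complexes are acyclic by (7). A given chain belongs to $\mathcal U^t$ for an open set of $t$.

By the usual refinement argument, we construct a finite open cover $\mathcal W$ of $Z$ and a chain map $\gamma$ on the ordered chains of its nerve, in degrees at most $n$, such that
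$$\gamma(W_0,\dots,W_j)\in\mathcal U^t\qquad\text{for all }t\in W_0\cap\dots\cap W_j. \tag{9}$$
There is nothing to do in degree $-1$. Suppose that $\mathcal W$ and $\gamma$ are given up to degree $k$. Shrink $\mathcal W$ to an open cover $\{W'\}$ with $\overline{W'}\subseteq W$, and put $\mathcal W_t=\{W:t\in\overline{W'}\}$.

For each $(k+2)$-tuple $s$ from $\mathcal W_t$, the cycle $\gamma\partial s$ bounds a chain $b_{t,s}\in\mathcal U^t$. Choose an open neighborhood $N_t$ of $t$ such that these finitely many chains lie in $\mathcal U^{t'}$ for all $t'\in N_t$. Shrink $N_t$ so that it misses $\overline{W'}$ for $W\notin\mathcal W_t$.

Take a finite open cover that refines $\{W'\}$ and star-refines $\{N_t\}$, with refinement map $\nu$ to $\mathcal W$. On its nerve, use $\gamma\nu$ in degrees at most $k$. For a $(k+1)$-simplex $s$, choose $t$ such that the union of its members lies in $N_t$. Then $\nu s$ is a tuple from $\mathcal W_t$, and we assign to $s$ the chain $b_{t,\nu s}$. This gives (9) up to degree $k+1$.

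Let $\eta\in\check H^{n-1}(Z)$ be the class of the cocycle $\kappa\circ\gamma$. Suppose that $\{\lambda\}\times|L|\subseteq Z$. Subdivide $L$ so that its mesh is less than $\varepsilon$ and, for every vertex $v$, the product of $\{\lambda\}$ with the closed star of $v$ lies in a member $\iota(v)$ of $\mathcal W$. Then $\iota$ is a simplicial map to the nerve, and
$$\langle\eta,\{\lambda\}\times c\rangle=\kappa(\gamma\iota c).$$

For a simplex $s$, let $V(s)$ be the intersection of the balls $\mathbb B(z,\varepsilon)$, where $z$ runs over all simplices containing $s$. These sets are convex, increase with $s$, contain $s$, and miss $S_\lambda$. By (9), $\gamma\iota(s)\in\mathcal U_\lambda(V(s))$. Hence (∗) gives $\langle\eta,\{\lambda\}\times c\rangle=w_\lambda(c)$. ∎
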